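\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Vu}{\overline{V}}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{\bf A Short Proof of the Ramping-Up and Ramping-Down\\
Convex Hulls for Unit Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Pan and Guan's convex hull theorem for a
generator with minimum-up/-down times and a ramping limit in one direction, over $T$
time periods. The proof has two ingredients: 1) a decomposition of any fractional
commitment into schedules, in which the most recently started eligible schedules shut
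down first, and 2) an exchange argument that describes the outputs attainable by any
mixture of schedules. The theorem as originally printed is false for some parameter
values, because of the index sets in two of its four inequality families. We prove it
with these index sets corrected, and we show that the corrected and printed statements
coincide whenever the printed one is true.

\medskip\noindent
{\it Key words:} unit commitment; convex hull; ramping; Minkowski sum
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider one generator over periods $1,\dots,T$. It has minimum-up time $L\ge1$,
minimum-down time $\ell\ge1$, output bounds $0\le\Cl<\Cu$, ramp rate $V$, and
start-up/shut-down ramp rate $\Vu$. The variables are the output $x_t$, the online
indicator $y_t$, and, for $t\ge2$, the start-up indicator $u_t$. Writing $[s,t]$ for the
set of integers $i$ with $s\le i\le t$, the constraints are
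\begin{subequations}
\begin{align}
\textstyle\sum_{i=t-L+1}^{t}u_i&\le y_t, && t\in[L+1,T],\label{minup}\\
\textstyle\sum_{i=t-\ell+1}^{t}u_i&\le 1-y_{t-\ell}, && t\in[\ell+1,T],\label{mindown}\\
y_t-y_{t-1}&\le u_t, && t\in[2,T],\label{logic}\\
x_t&\ge\Cl y_t, && t\in[1,T],\label{lower}\\
x_t&\le\Cu y_t, && t\in[1,T],\label{upper}\\
x_t-x_{t-1}&\le Vy_{t-1}+\Vu(1-y_{t-1}), && t\in[2,T],\label{rampup}\\
x_{t-1}-x_t&\le Vy_t+\Vu(1-y_t), && t\in[2,T].\label{rampdown}
\end{align}
\end{subequations}
Among the points $(x,y,u)$ with $y,u$ binary that satisfy
\eqref{minup}--\eqref{upper}, let $P^U$ consist of those that satisfy \eqref{rampup}, and
$P^D$ of those that satisfy \eqref{rampdown}. As in \cite{PG}, we assume
$\Cl<\Vu<\Cl+V\le\Cu$. We also assume $T>\max\{L,\ell\}$, so that \eqref{minup} and
\eqref{mindown} are present. This is implicit in \cite{PG} and cannot be dropped
(Remark~\ref{rem:horizon}).

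Convex hulls are known for the minimum-up/-down constraints alone \cite{LLM,RT}, for
these constraints with start-up and shut-down limits \cite{GMR}, and for ramping over two
or three periods \cite{DKRA,PG16}. Damc{\i}-Kurt et al.\ \cite{DKRA} also give exponential
families of multi-period upper bound and ramping inequalities. For general $T$, there are
extended formulations that keep a copy of the output for each online interval
\cite{KOW,PZG}. The main theorem of Pan and Guan \cite[Theorem~3]{PG} describes
$\conv(P^U)$ and $\conv(P^D)$ in the original variables, and theirs is the only argument
for it that we know. It relies on four validity and facet propositions, lists the extreme
points of the hull by scenario trees, and selects $3T-1$ tight inequalities at each. This
does not exclude further extreme points of the proposed system, and
Section~\ref{sec:compare} shows that they can occur.

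We prove the theorem, with two index sets corrected, as Theorem~\ref{thm:main}. The proof
occupies Sections~\ref{sec:decomp} and~\ref{sec:hull}. It uses none of the results just
mentioned, needs no list of extreme points, and gives validity and completeness together.
The inequalities are Pan and Guan's. So is the plan of first fixing weights on the
schedules and then distributing the output, which they carried out for three periods in
\cite{PG16}. Proposition~\ref{prop:schedule} adds a priority rule to a period-by-period
decomposition in the spirit of Rajan and Takriti \cite{RT}. Proposition~\ref{prop:output}
uses the classical method of placing each facet inside a listed hyperplane, as in
Lov\'asz \cite{Lov}. We do not treat the facet claims of \cite{PG} or its two special
cases with ramping limits in both directions.

Throughout, $[\alpha]^+=\max\{\alpha,0\}$, and we measure output from the lower bound:
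\[
p_t=x_t-\Cl y_t,\qquad C=\Cu-\Cl,\qquad a=\Vu-\Cl,\qquad\text{so that }0<a<V\le C.
\]
Let $R$ be the set of real $(y,u)$ satisfying \eqref{minup}--\eqref{logic} and $u\ge0$.
A \emph{schedule} is a binary point of $R$, and a \emph{run} is a maximal interval of
online periods. With $u_j=0$ for $j\le1$, we abbreviate
\[
g_i^k=y_i-\sum_{j=0}^{k-1}u_{i-j}.
\]

\section{Two Decomposition Results for General $T$ Time Periods}\label{sec:decomp}

In this section, we decompose first the commitment $(y,u)$ and then the output $p$. We
write convex combinations as expectations. For $1\le s\le t\le T$, define the concave
function of $(y,u)$
\begin{equation}\label{eq:z}
z_{s,t}=\begin{cases}
g_t^{t-s} & \text{if } t-s\le L,\\
\min\{g_{s+L}^L,\dots,g_t^L\} & \text{if } t-s\ge L.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:schedule}
Every $(y,u)\in R$ is the mean of a random schedule $(Y,U)$ such that
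\[
\Pr(Y_s=\dots=Y_t=1)=z_{s,t}\qquad\text{for all }1\le s\le t\le T.
\]
\end{proposition}

\begin{proof}
For every $t\in[1,T]$, with $t'=\max\{1,t-\ell\}$, we have
\begin{equation}\label{eq:trunc}
g_t^L\ge0\qquad\text{and}\qquad y_{t'}+\sum_{j=t'+1}^{t}u_j\le1.
\end{equation}
These are \eqref{minup} and \eqref{mindown}, except for small $t$. For $t\le L$,
\eqref{logic} gives $g_t^L\ge g_{L+1}^L\ge0$. For $t\le\ell$, use $u\ge0$ and
\eqref{mindown} at $\ell+1$. In particular, $0\le y_1\le1$.

We build $Y$ one period at a time on the unit interval with the uniform measure, and put
$U_t=Y_t(1-Y_{t-1})$. Let $Y_1=1$ with probability $y_1$. In period $t\ge2$, the status
of an outcome changes only as follows.
\begin{itemize}
\item[1)] \emph{Shut-downs.} Call an outcome \emph{eligible} if it is online at $t-1$
and has no start-up in $[t-L+1,t-1]$. Only eligible outcomes are ever shut down, so the
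start-up events in this window are disjoint subsets of $\{Y_{t-1}=1\}$. The eligible
outcomes thus have probability $g_{t-1}^{L-1}=g_t^L+\sigma_t$, where
$\sigma_t=y_{t-1}-y_t+u_t\ge0$. Keep online a set $G_t$ of them of probability $g_t^L$,
\emph{giving priority to those whose run began earliest}, and shut down the remaining
eligible outcomes.
\item[2)] \emph{Start-ups.} The outcomes that are offline throughout $[t',t-1]$ have
probability at least $1-y_{t'}-\sum_{j=t'+1}^{t-1}u_j$, which is at least $u_t$ by
\eqref{eq:trunc}. Start up a set of them of probability $u_t$.
\end{itemize}
Then $\E U_t=u_t$ and $\E Y_t=y_{t-1}-\sigma_t+u_t=y_t$. Rules 1) and 2) enforce
\eqref{minup} and \eqref{mindown}, so every outcome is a schedule.

Let $A_{s,t}$ be the event $Y_s=\dots=Y_t=1$. If $t-s\le L$, then $\{Y_t=1\}$ is the
disjoint union of $A_{s,t}$ and the events $\{U_j=1\}$, $j\in[s+1,t]$. Hence
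$\Pr(A_{s,t})=g_t^{t-s}$. If $t-s>L$, then $A_{s,t-1}$ consists of the eligible outcomes
whose run began at or before $s$, and $A_{s,t}=A_{s,t-1}\cap G_t$. By the priority rule,
one of $A_{s,t-1}$ and $G_t$ contains the other. Hence
$\Pr(A_{s,t})=\min\{\Pr(A_{s,t-1}),g_t^L\}$, which is $z_{s,t}$ by induction on $t$.
\end{proof}

Next, call $c\in\R_+^T$ a \emph{profile} if $c_t\le c_{t-1}+V$ for all $t\ge2$, and let
\[
X(c)=\{p\in\R^T:\ 0\le p\le c,\ \ p_t\le p_{t-1}+V\text{ for all }t\ge2\}.
\]
For a random profile $c$ with finitely many values, let $\E X(c)$ denote the Minkowski
sum of the sets $X(c)$, each scaled by its probability.

\begin{proposition}\label{prop:output}
The polytope $\E X(c)$ is described by
\begin{equation}\label{eq:mink}
0\le p_t\le\E c_t\quad(1\le t\le T),\qquad
p_t-p_s\le\E\min\{c_t,(t-s)V\}\quad(1\le s<t\le T).
\end{equation}
\end{proposition}

\begin{proof}
With the expectations removed, these inequalities hold on each $X(c)$, so they are valid.
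They force $p_t=0$ when $\E c_t=0$. In the other coordinates $\E X(c)$ is
full-dimensional, since it contains $0$ and a small positive multiple of each unit vector.
Let $w\ne0$ be the outer normal of a facet in those coordinates, extended by zeros. We
find one of the inequalities, involving only coordinates in the support of $w$, whose
version without expectation is tight at every maximizer $p$ of $w$ over every $X(c)$.
This suffices: each point of the facet is an average of such maximizers, so that inequality
of \eqref{eq:mink} defines the facet.

If $w\le0$, choose $s$ with $w_s<0$. Then $p_s=0$, because $0\in X(c)$. Otherwise, let $t$
be the first index with $w_t>0$. If all earlier entries of $w$ vanish, then $p_t=c_t$,
because replacing $p_1,\dots,p_t$ by $c_1,\dots,c_t$ preserves feasibility.

In the remaining case, let $s<t$ be the last index before $t$ with $w_s<0$. Suppose that
$p_t-p_s<(t-s)V$. Then $p_r<p_{r-1}+V$ for some $r\in[s+1,t]$. For small $\epsilon>0$,
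each of the two moves
\[
p_i\mapsto[p_i-\epsilon]^+\ \text{ for all }i<r,
\qquad\qquad
p_i\mapsto\min\{p_i+\epsilon,c_i\}\ \text{ for all }i\in[r,t]
\]
stays in $X(c)$. The first increases $w\cdot p$ unless $p_s=0$, and the second increases it
unless $p_t=c_t$. So $p_t-p_s$ is either $(t-s)V$ or $c_t$. It is at most both, and hence
equals their minimum.
\end{proof}

\section{Convex Hull Results for the Ramping-Up and Ramping-Down Polytopes}\label{sec:hull}

In this section, we first describe both hulls by concave bounds, and then write those
bounds as linear inequalities. Put
\[
N_t=t-1,\quad z_t^k=z_{\max\{1,t-k\},\,t}\quad\text{for }P^U;\qquad
N_t=T-t,\quad z_t^k=z_{t,\,\min\{T,t+k\}}\quad\text{for }P^D.
\]
For $H\ge V$, define
\begin{equation}\label{eq:F}
F_t(H)=ay_t+\sum_{k\ge1}\bigl(\min\{H,a+kV\}-\min\{H,a+(k-1)V\}\bigr)\,z_t^k .
\end{equation}
The sum is finite and its coefficients are nonnegative, so $F_t(H)$ is concave in $(y,u)$.

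\begin{proposition}\label{prop:hull}
The sets $\conv(P^U)$ (upper sign) and $\conv(P^D)$ (lower sign) are described by
$(y,u)\in R$ and, for all $t\in[1,T]$,
\begin{equation}\label{eq:hull}
0\le p_t\le F_t(C),\qquad
p_t-p_{t\mp m}\le F_t(mV)\quad\text{for all }m\in[1,N_t]\text{ with }mV<C.
\end{equation}
\end{proposition}

\begin{proof}
Consider $P^U$ and fix a schedule $(Y,U)$. Constraints \eqref{lower}--\eqref{rampup} say
that $0\le p_t\le CY_t$, that $p_t\le a$ at a start-up, and that $p_t\le p_{t-1}+V$ within
a run. Since $a\le V$, the feasible outputs form the set $X(c)$ for the profile
\[
c_t=\begin{cases}
0&\text{if }Y_t=0,\\
\min\{C,a+kV\}&\text{if the run containing $t$ begins at }t-k\ge2,\\
C&\text{if the run containing $t$ begins at }1.
\end{cases}
\]
Let $V\le H\le C$. In \eqref{eq:F}, replace $y_t$ by $Y_t$, and $z_t^k$ by the indicator
of being online throughout $[\max\{1,t-k\},t]$. The expression then telescopes to
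$\min\{c_t,H\}$.

Now fix $(y,u)\in R$ and take the random schedule of Proposition~\ref{prop:schedule}.
Taking expectations gives $F_t(H)=\E\min\{c_t,H\}$. So \eqref{eq:hull} is the system
\eqref{eq:mink} without its inequalities for $(t-s)V\ge C$, and these follow from
$p_t\le\E c_t$ and $p_s\ge0$. By Proposition~\ref{prop:output},
\[
p\text{ satisfies \eqref{eq:hull}}\iff p\in\E X(c).
\]
Every point of the described set is therefore a convex combination of points of $P^U$.
If $(y,u)$ is binary, the random schedule is constant, so the same equivalence shows that
the described set contains $P^U$. It is convex because $F_t(H)$ is concave, and so it
equals $\conv(P^U)$.

For $P^D$, use the same random schedule. Reversing time turns \eqref{rampdown} into
\eqref{rampup}. The argument thus applies with $c_t$ determined by the end of the run
instead of its beginning, and with the coordinates in Proposition~\ref{prop:output} read
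in reverse order.
\end{proof}

We now state the four families of \cite{PG}. Each specifies an integer $n$, and
$\lambda=\min\{L,n\}$. We set $d_i=i$ when the set defining $d_i$ is empty, and we let
$y_{T+1}=y_T$ and $u_{T+1}=0$.

\medskip\noindent
1) For $t\in[1,T]$, $n=\min\{t-1,\lceil(\Cu-\Vu)/V\rceil\}$, $m\in[0,n-\lambda]$, and
$S\subseteq[t-m+1,t-1]$, with $d_i=\max\{j\in S\cup\{t-m\}:j<i\}$:
\begin{align}
x_t\le{}&\Vu y_t+(L-1)Vg_t^\lambda+V\sum_{j=0}^{\lambda-1}ju_{t-j}
+V\sum_{i\in S\cup\{t\}}(i-d_i)g_i^\lambda\notag\\
&+\bigl(\Cu-\Vu-(m+L-1)V\bigr)g_{t-m}^\lambda.\tag{U1}\label{U1}
\end{align}
2) For $t\in[2,T]$, $n=m\in[1,t-1]$ with $mV<C$, and
$\{t\}\subseteq S\subseteq[t-m+\lambda,t]$, with $q=\min S$ and
$d_i=\max\{j\in S\cup\{t-m+\lambda\}:j<i\}$:
\begin{align}
x_t-x_{t-m}\le{}&\Vu y_t-\Cl y_{t-m}+(\lambda-1)Vg_t^\lambda
+V\sum_{j=0}^{\lambda-1}ju_{t-j}\notag\\
&+V\sum_{i\in S}(i-d_i)g_i^\lambda+(\Cl+V-\Vu)g_q^\lambda.\tag{U2}\label{U2}
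\end{align}
3) For $t\in[1,T]$, $n=1+\min\{[T-t-1]^+,\lfloor(\Cu-\Vu)/V\rfloor\}$,
$m\in[\lambda-1,n-1]$, and $S\subseteq[t+\lambda+1,t+m]$, with
$d_i=\min\{j\in S\cup\{t+m+1\}:j>i\}$:
\begin{equation}
x_t\le\Vu y_t+V\sum_{k=1}^{\lambda-1}g_{t+k}^k
+V\sum_{i\in S\cup\{t+\lambda\}}(d_i-i)g_i^\lambda
+(\Cu-\Vu-mV)g_{t+m+1}^\lambda.\tag{D1}\label{D1}
\end{equation}
4) For $t\in[1,T-1]$, $n=m\in[1,T-t]$ with $mV<C$, and
$\{t+\lambda\}\subseteq S\subseteq[t+\lambda,t+m]$, with $q=\max S$ and
$d_i=\min\{j\in S\cup\{t+m\}:j>i\}$:
\begin{equation}
x_t-x_{t+m}\le\Vu y_t-\Cl y_{t+m}+V\sum_{k=1}^{\lambda-1}g_{t+k}^k
+V\sum_{i\in S}(d_i-i)g_i^\lambda+(\Cl+V-\Vu)g_q^\lambda.\tag{D2}\label{D2}
\end{equation}

\begin{theorem}\label{thm:main}
We have
\begin{align*}
\conv(P^U)&=\{(x,y,u)\in\R^{3T-1}:\ \text{\eqref{minup}--\eqref{lower}},\ u\ge0,\
\text{\eqref{U1}},\ \text{\eqref{U2}}\},\\
\conv(P^D)&=\{(x,y,u)\in\R^{3T-1}:\ \text{\eqref{minup}--\eqref{lower}},\ u\ge0,\
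\text{\eqref{D1}},\ \text{\eqref{D2}}\}.
\end{align*}
\end{theorem}

\begin{proof}
We write out the minima in \eqref{eq:hull}. If $N_t=0$, then $F_t(C)=Cy_t$, and \eqref{U1}
or \eqref{D1} also reads $p_t\le Cy_t$. So let $N_t\ge1$. Take an integer $K$ with
$(K-1)V\le H-a\le KV$, and put $n=\min\{N_t,K\}$ and $\lambda=\min\{L,n\}$. Then
\[
F_t(H)=ay_t+V\sum_{k=1}^{n-1}z_t^k+\bigl(H-a-(n-1)V\bigr)z_t^n .
\]
By \eqref{eq:z}, the terms with $k<\lambda$ are linear, and
\begin{equation}\label{eq:head}
\sum_{k=1}^{\lambda-1}z_t^k=\begin{cases}
\sum_{k=1}^{\lambda-1}g_t^k=(\lambda-1)g_t^\lambda+\sum_{j=0}^{\lambda-1}ju_{t-j}
&\text{for }P^U,\\[1mm]
\sum_{k=1}^{\lambda-1}g_{t+k}^k&\text{for }P^D.
\end{cases}
\end{equation}
For $k\in[\lambda,n]$, \eqref{eq:z} gives
$z_t^k=\min\{g^\lambda_{i(b)}:b\in[\lambda,k]\}$, where $i(b)=t+\lambda-b$ for $P^U$ and
$i(b)=t+b$ for $P^D$.

Choose a chain $\lambda=b_0<\dots<b_r\le n$ with $r\ge0$, and write $i_h=i(b_h)$. For each
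$k\ge\lambda$, replace $z_t^k$ by $g^\lambda_{i_h}$, where $b_h$ is the last member of the
chain not exceeding $k$. This gives
\begin{equation}\label{eq:chain}
F_t(H)\le ay_t+V\sum_{k=1}^{\lambda-1}z_t^k
+V\sum_{h=0}^{r-1}(b_{h+1}-b_h)g^\lambda_{i_h}
+\bigl(H-a-(b_r-1)V\bigr)g^\lambda_{i_r}.
\end{equation}
Equality holds when $b_1,\dots,b_r$ are the indices at which the running minimum $z_t^k$
drops. So $F_t(H)$ is the minimum of the linear forms in \eqref{eq:chain}. The chains
correspond one-to-one to the members of each family, as follows:
\[
\begin{array}{c|c|c|l}
\text{family}&H&K&\text{parameters}\\ \hline
\text{\eqref{U1}}&C&\lceil(C-a)/V\rceil&m=b_r-\lambda,\quad S=\{i_1,\dots,i_{r-1}\}\\
\text{\eqref{D1}}&C&\lfloor(C-a)/V\rfloor+1&m=b_r-1,\quad S=\{i_1,\dots,i_{r-1}\}\\
\text{\eqref{U2}, \eqref{D2}}&mV&m&q=i_r,\quad S=\{i_0,\dots,i_r\}
\end{array}
\]
In every row, $b_{h+1}-b_h=|i_h-d_{i_h}|$ for $h<r$. In \eqref{U2} and \eqref{D2}, the last
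coefficient of \eqref{eq:chain} is $(m-b_r)V+(V-a)=|q-d_q|V+(\Cl+V-\Vu)$. In \eqref{U1},
both occurrences of $L$ may be replaced by $\lambda$: if $\lambda<L$, then $m=0$ and they
cancel. After substituting \eqref{eq:head} and $p_t=x_t-\Cl y_t$, the upper bounds in
\eqref{eq:hull} are exactly the stated families.
\end{proof}

\section{Comparison with the Originally Printed Statement}\label{sec:compare}

The proof is complete. In this section, we show that Theorem~\ref{thm:main} contains every
true instance of \cite[Theorem~3]{PG}. Family \eqref{U2} is inequality (9) of \cite{PG}.
Family \eqref{D1} is its inequality (8), with the fractional endpoints of the range of $m$
rounded down. The other two families differ from the printed ones only as follows. Write
$C=\gamma V+\rho$ with $\gamma$ an integer and $0\le\rho<V$.
\begin{itemize}
\item[1)] Inequality (7) of \cite{PG} is \eqref{U1} with
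$m\le[\min\{t-1,\gamma\}-L]^+$ and $\lambda=\min\{L,t-1,\lceil C/V\rceil\}$. We use
$K=\lceil(C-a)/V\rceil$ in place of both $\gamma$ and $\lceil C/V\rceil$.
\item[2)] Inequality (10) of \cite{PG} is \eqref{D2} with the single set
$S=\{t+L\}\cup[t+L+1,t+m]$ and with $q=\min S$. These appear to be misprints.
\end{itemize}

\begin{proposition}\label{prop:compare}
For each of $P^U$ and $P^D$, either the printed system of \cite{PG} coincides with that of
Theorem~\ref{thm:main}, or it does not describe the convex hull.
\end{proposition}

\begin{proof}
\emph{Ramping up.} We have $K=\gamma$ if $\rho\le a$, and $K=\gamma+1$ otherwise. So the
systems can differ only at periods $t\ge\gamma+2$, and only in two cases:
\begin{itemize}
\item[(i)] $\rho>a$ and $L\le\gamma$, where the printed family omits $m=\gamma+1-L$;
\item[(ii)] $0<\rho<a$ and $L>\gamma$, where its right-hand side has the extra term
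$(a-\rho)u_{t-\gamma}$.
\end{itemize}
In both cases the printed inequalities are valid. Let $t=\gamma+2\le T$. Take the midpoint
of two points of $P^U$, one always online and one online from period $2$ on, both at maximum
output. It has $p_t=C-[\rho-a]^+/2$. No point of the hull with the same $y$ has a larger
$p_t$, since $y$ determines the two schedules and their weights. However, every printed
upper bound on $p_t$ equals $C$ in case (i), and $C+(a-\rho)/2$ in case (ii). The
inequalities \eqref{U2} for this $t$ are also slack, since they are slack at the first
point. So a small increase of $p_t$ leaves the hull and stays in the printed system.

\emph{Ramping down.} The systems coincide unless $L\ge2$ and $C>V$, or else $L=1$, $C>2V$
and $T\ge3$. In the first case, the printed inequality for $t=m=1$ is
$p_1-p_2\le ay_1+(V-a)g^1_{L+1}$. It cuts off the point of $P^D$ that is online exactly in
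periods $1$ and $2$ with $p_1=V$ and $p_2=0$.

In the second case, the printed inequalities are valid, since their right-hand sides are at
least $F_t(mV)$. Average the three points of $P^D$ that are online exactly in $[1,T]$,
$[1,2]$ and $\{2\}$, with outputs
\[
p=(2V,V,0,\dots,0),\qquad p=(a+V,a,0,\dots,0),\qquad p=(0,a,0,\dots,0),
\]
respectively. The member $p_1-p_3\le ay_1+Vg_2^1+(V-a)g_3^1$ of \eqref{D2} is tight at all
three. Every printed inequality that bounds $p_1$ from above is slack at one of them:
\eqref{D1} and the ramping inequalities with $m\ge3$ at the first, $m=2$ at the second, and
$m=1$ at the third. So a small increase of $p_1$ leaves the hull and stays in the printed
system.
\end{proof}

\begin{remark}
For a numerical instance of case (i), take $T=3$, $L=\ell=1$, and
$(\Cl,\Vu,V,\Cu)=(1,2,3,6)$. The point $x=(3,4,6)$, $y=(\frac12,1,1)$,
$(u_2,u_3)=(\frac12,0)$ satisfies the printed system. Every point of $\conv(P^U)$ with this
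$y$ has $x_3\le\frac12\cdot6+\frac12\cdot5<6$.
\end{remark}

\begin{remark}\label{rem:horizon}
The printed statement also fails when $T\le\max\{L,\ell\}$. If $T=1$, nothing bounds $y_1$
from above. If $2\le T\le L$, the model allows $u_2=1$ for a generator that is always
offline. If $2\le T\le\ell$, it allows $u_2=1$ for one that is always online at output
$\Cu$. These points violate the printed inequality (7) of \cite{PG} at $t=2$ and its
inequality (8) at $t=1$.
\end{remark}

\section{Conclusions}

Both convex hull descriptions follow from one decomposition of the commitment and one
exchange argument for the output. The four inequality families express a single bound: over
$m$ periods, the output above the minimum ramps by at most $mV$, and by at most the available
capacity. Their exponential size comes only from writing out the running minima in
\eqref{eq:z}.

\end{document}
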